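\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=27mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\EF}{E_{\mathcal{F}}}
\newcommand{\DF}{D_{\mathcal{F}}}
\newcommand{\Lp}{L^p_{\mathcal{F}}(\mathcal{E})}
\newcommand{\Lt}{L^2_{\mathcal{F}}(\mathcal{E})}
\newcommand{\Te}{\mathcal{T}_{\varepsilon,\lambda}}
\newcommand{\Tc}{\mathcal{T}_c}
\newcommand{\nm}[1]{|||#1|||_p}

\title{\Large An elementary approach to the optimization\\ of conditional convex risk measures}
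\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
T.~X.~Guo used random convex analysis to characterize the returns that minimize conditional monotone mean--variance, and to minimize a conditional convex risk measure over the returns of given conditional mean in a random ball. This paper gives short, self--contained proofs of these results. One expansion of the conditional variance traps monotone mean--variance between an affine function and a quadratic. This yields its derivative, the optimality criterion and the uniqueness of the truncated optimal return, the last without Guo's lattice hypothesis. Existence on a random ball is reduced to weak compactness in the ordinary space $L^p$, and uniqueness for the conditional entropic risk measure follows by expanding a square. An example shows that the finiteness of the optimal value, used tacitly in the original uniqueness proof, cannot be omitted.

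\section{Introduction}

Conditional portfolio selection goes back to Hansen and Richard \cite{HR87}, who minimized conditional variance in a space whose scalars are the random variables known to the investor. Filipovi\'c, Kupper and Vogelpoth \cite{FKV09,FKV12} took the corresponding conditional $L^p$--spaces as the domains of conditional risk measures. These spaces are random normed modules. Their convex analysis was developed in \cite{FKV09,Guo10,GZW17}, and a suitable substitute for weak compactness, called $L^0$--convex compactness, was introduced in \cite{GZWW}.

The mean--variance criterion is not monotone. Maccheroni, Marinacci, Rustichini and Taboga \cite{MMRT09} introduced its monotone version, showed that it is the mean--variance of a truncated payoff, and computed its derivative. It can also be viewed as a monotone hull \cite{FK07}, or studied through truncated quadratic utility \cite{CMMR12,C19}. The conditional version and its subgradient are due to \cite{FKV12}.

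Guo \cite{Guo19} brought these two lines together in three theorems, whose proofs draw on much of the general theory.
\begin{enumerate}[(1)]
\item Theorem 4.6 of \cite{Guo19} characterizes the returns that minimize conditional monotone mean--variance, and shows that their truncation is unique when the payoffs form a lattice. Its proof uses general theorems on the continuity, subdifferentiability and G\^ateaux differentiability of $L^0$--convex functions, three results of \cite{FKV12}, and a lemma on kernels of module homomorphisms.
\item Theorem 4.11 of \cite{Guo19} gives a minimizer of any conditional convex risk measure under price, mean and norm constraints. Its proof uses random reflexivity and the theory of \cite{GZWW}, including a random version of James' theorem.
\item Theorem 4.12 of \cite{Guo19} gives uniqueness in the entropic case. Its proof uses the random strict convexity of random inner product modules.
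\end{enumerate}
The closest recent argument to (1) that we know is that of Han and Li \cite[Section 2]{HL26}, for an unconditional insurance problem. They obtain a first order criterion and show that all optimizers share one dual density. They quote the form of this density from \cite{MMRT09}, complete a square in the dual variable, and apply Sion's minimax theorem.

Our aim is to prove all three theorems from the definitions. For (1) we use only the rules of conditional expectation. No dual problem is solved, and no separation, minimax or differentiability theorem is invoked: once the truncation level has been constructed, everything follows from the expansion \eqref{expand}. For (2) we need in addition one textbook fact about $L^p$, and (3) takes one line of computation. We also remove the lattice hypothesis from the uniqueness in (1), and identify the finiteness condition needed in (3).

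Section \ref{s2} fixes the notation. Section \ref{s3} establishes the required properties of the risk measures, and Section \ref{s4} proves the three theorems.

\section{Some fundamentals on conditional $L^p$--spaces}\label{s2}

Fix a probability space $(\Omega,\mathcal{E},P)$, a $\sigma$--algebra $\F\subset\mathcal{E}$ and $1<p<+\infty$. All relations between random variables hold almost surely. We write $L^0(\F)$, $\bar L^0(\F)$ and $L^0_{++}(\F)$ for the $\F$--measurable random variables with values in $\mathbb{R}$, $[-\infty,+\infty]$ and $(0,+\infty)$, respectively. The essential supremum is denoted by $\bigvee$ and the indicator of $A$ by $I_A$. The conditional expectation $\EF[x]=E[x\,|\,\F]$ is defined for $x\ge0$ by monotone limits, and then by linearity whenever $\EF[|x|]<+\infty$. Put
\[
\nm{x}=\EF[|x|^p]^{1/p},\qquad \Lp=\{x\in L^0(\mathcal{E}):\nm{x}<+\infty\}.
\]
This space is an $L^0(\F)$--module. For $x\in\Lt$, the conditional variance is $\DF[x]=\EF[(x-\EF[x])^2]$. It vanishes exactly when $x\in L^0(\F)$.

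Two topologies occur in the statements. The first, $\Te$, is the metrizable topology in which $x_n\to x$ means that $\nm{x_n-x}\to0$ in probability. In the second, $\Tc$, the balls $\{y:\nm{y-x}\le\varepsilon\}$ with $\varepsilon\in L^0_{++}(\F)$ form a neighborhood base at $x$.

\begin{definition}
A set $G\subset\Lp$ is \emph{$L^0$--convex} if $\xi x+(1-\xi)y\in G$ for all $x,y\in G$ and all $\xi\in L^0(\F)$ with $0\le\xi\le1$. A function $\rho:\Lp\to\bar L^0(\F)$ is
\begin{enumerate}[(1)]
\item \emph{proper} if $\rho(x)>-\infty$ for every $x$, and $\rho(\bar x)\in L^0(\F)$ for some $\bar x$;
\item \emph{$L^0$--convex} if $\rho(\xi x+(1-\xi)y)\le\xi\rho(x)+(1-\xi)\rho(y)$ for all $x,y$ and all $\xi$ as above, where $0\cdot\infty=0$;
\item \emph{$\Tc$--lower semicontinuous} if $\{x:\rho(x)\le a\}$ is $\Tc$--closed for every $a\in L^0(\F)$.
\end{enumerate}
\end{definition}

The only result from functional analysis that we use is classical.

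\begin{proposition}[{\cite[Corollary 3.22 and Theorem 4.10]{B11}}]\label{weak}
A bounded, norm closed, convex subset of the Banach space $L^p(\Omega,\mathcal{E},P)$, $1<p<+\infty$, is weakly compact.
\end{proposition}

\section{On the risk measures to be minimized}\label{s3}

\begin{definition}[\cite{FKV09,FKV12}]
A \emph{conditional convex risk measure} is a proper, $L^0$--convex, $\Tc$--lower semicontinuous function $\rho:\Lp\to\bar L^0(\F)$ that is nonincreasing and satisfies $\rho(x+m)=\rho(x)-m$ for $m\in L^0(\F)$.
\end{definition}

\begin{example}\label{entropic}
For $\gamma>0$, the \emph{conditional entropic risk measure} is $\rho_\gamma(x)=\frac1\gamma\ln\EF[e^{-\gamma x}]$. Only its convexity and semicontinuity need comment. On the event where $\rho_\gamma(x)$ and $\rho_\gamma(y)$ are finite, convexity of the exponential gives
\[
\EF\big[e^{-\gamma\xi(x+\rho_\gamma(x))-\gamma(1-\xi)(y+\rho_\gamma(y))}\big]\le\xi+(1-\xi)=1,
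\]
which is the convexity inequality. Elsewhere that inequality is trivial, since either $\xi\in\{0,1\}$ or its right side is $+\infty$. If $\nm{x_n-x}\le2^{-n}$, then $x_n\to x$ almost surely, so semicontinuity follows from the conditional Fatou lemma.
\end{example}

\begin{example}[\cite{MMRT09,FKV12}]
For $\beta>0$ and $x,y\in\Lt$, let
\[
U_\beta(x)=-\EF[x]+\tfrac\beta2\DF[x],\qquad
U_\beta^*(y)=\bigvee\{\EF[yz]-U_\beta(z):z\in\Lt\}.
\]
The \emph{conditional monotone mean--variance} is
\[
V_\beta(x)=\bigvee\{-\EF[qx]-U_\beta^*(-q):q\in\Lt,\ q\ge0,\ \EF[q]=1\}.
\]
Since each $q$ is nonnegative, $V_\beta$ is nonincreasing. By the definition of $U_\beta^*$, we also have $V_\beta\le U_\beta$.
\end{example}

We first construct the truncation level.

\begin{lemma}\label{level}
For every $x\in\Lt$ there is $k\in L^0(\F)$ such that
\begin{equation}\label{fixed}
k=\tfrac1\beta+\EF[x\wedge k],\qquad\text{equivalently,}\qquad \EF[(k-x)^+]=\tfrac1\beta .
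\end{equation}
\end{lemma}

\begin{proof}
The map $T(k)=\frac1\beta+\EF[x\wedge k]$ on $L^0(\F)$ is nondecreasing, is bounded above by $\frac1\beta+\EF[x]$, and satisfies $|T(k)-T(l)|\le|k-l|$. Let $a=1+\beta\EF[x^2]$. Since $(-a-x)^+\le x^2/a$, we have
\[
T(-a)=-a+\tfrac1\beta-\EF[(-a-x)^+]\ge-a.
\]
Hence the iterates $T^n(-a)$ increase to a finite limit, which is a fixed point of $T$.
\end{proof}

\begin{theorem}\label{squeeze}
Let $x\in\Lt$, let $k$ solve \eqref{fixed}, and put $u=x\wedge k$ and $q=\beta(k-x)^+$.
\begin{enumerate}[(1)]
\item $V_\beta(x)=U_\beta(u)$, and for every $h\in\Lt$,
\begin{equation}\label{bounds}
0\le V_\beta(x+h)-V_\beta(x)+\EF[qh]\le\tfrac\beta2\DF[h].
\end{equation}
\item If $z\in\Lt$ satisfies $U_\beta(z)=V_\beta(x)$ and $\EF[qz]\le\EF[qx]$, then $z=u$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $q\ge0$, $\EF[q]=1$ and $qu=qx$. By \eqref{fixed}, $q=\beta(k-u)=1-\beta(u-\EF[u])$. Expanding $\DF[u+h]$ therefore gives
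\begin{equation}\label{expand}
U_\beta(u+h)=U_\beta(u)-\EF[qh]+\tfrac\beta2\DF[h]\qquad\text{for all }h\in\Lt.
\end{equation}

(1) By \eqref{expand}, $-\EF[qz]-U_\beta(z)$ is largest at $z=u$, so $U_\beta^*(-q)=-\EF[qx]-U_\beta(u)$. Using this $q$ in the definition of $V_\beta(x+h)$, and then using $u\le x$ and $V_\beta\le U_\beta$, we get
\[
U_\beta(u)-\EF[qh]\le V_\beta(x+h)\le V_\beta(u+h)\le U_\beta(u+h).
\]
For $h=0$ this says $V_\beta(x)=U_\beta(u)$. For general $h$ it gives \eqref{bounds}, by \eqref{expand}.

(2) For $h=z-u$, \eqref{expand} becomes $\frac\beta2\DF[h]=\EF[qh]$. The left side is nonnegative and the right side is nonpositive, so both vanish. Thus $h\in L^0(\F)$, and $h=\EF[qh]=0$.
\end{proof}

The solution of \eqref{fixed} is unique. Indeed, if $l$ is another, then $z=x\wedge l$ satisfies $z\le x$ and, by (1), $U_\beta(z)=V_\beta(x)$. So $z=u$ by (2), and $l=k$ by \eqref{fixed}. We denote this solution by $k_x$.

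Replacing $h$ by $th$ in \eqref{bounds}, with $t\in L^0_{++}(\F)$, shows that $(V_\beta(x+th)-V_\beta(x))/t$ differs from $-\EF[qh]$ by at most $\frac{\beta t}2\DF[h]$. Moreover, $|\EF[qh]|\le|||q|||_2\,|||h|||_2$. Hence $V_\beta$ has the $L^0$--G\^ateaux derivative
\[
V_\beta'(x)=-\beta(k_x-x)^+,
\]
where an element $y\in\Lt$ is identified with the functional $h\mapsto\EF[yh]$.

\begin{remark}
The formulas for $V_\beta$ and $V'_\beta$, and the comparison of $V_\beta(x)$ with $U_\beta(z)$ for $z\le x$, come from \cite{MMRT09} when $\F$ is trivial; see also \cite{FK07,C19}. For general $\F$, the level $k_x$ and these formulas are in \cite[Section 5]{FKV12} and \cite[Lemma 3.9 and Theorem 3.10]{Guo19}. The point of Theorem \ref{squeeze} is that \eqref{expand} alone proves the formulas and supplies uniqueness as well.
\end{remark}

For a general risk measure we need one fact. It is known \cite[Theorem 2.13]{GZW17}, and the idea of comparing the two topologies by countable pasting is from \cite{Guo10}. Here is a direct proof.

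\begin{lemma}\label{closed}
Let $\rho:\Lp\to\bar L^0(\F)$ be proper, $L^0$--convex and $\Tc$--lower semicontinuous. Then $\{x:\rho(x)\le a\}$ is $\Te$--closed for every $a\in\bar L^0(\F)$.
\end{lemma}

\begin{proof}
First, $\rho$ is \emph{local}: if $y=z$ on $A\in\F$, then $\rho(y)=\rho(z)$ on $A$. To see this, apply $L^0$--convexity to $y=I_Az+I_{A^c}y$, and then exchange $y$ and $z$.

Let $\rho(x_n)\le a$ and $x_n\to x$ in $\Te$. Then $a>-\infty$, and nothing needs proof on $\{a=+\infty\}$. On that event, replace $x$ and every $x_n$ by a fixed $\bar x$ with $\rho(\bar x)$ finite, and replace $a$ by $\rho(\bar x)$. By locality, this reduces us to $a\in L^0(\F)$.

Pass to a subsequence with $\nm{x_n-x}\to0$ almost surely. Given $\varepsilon\in L^0_{++}(\F)$, let $N$ be the first $n$ with $\nm{x_n-x}\le\varepsilon$. This index is finite and $\F$--measurable, so $y=\sum_nI_{\{N=n\}}x_n$ satisfies $\nm{y-x}\le\varepsilon$ and, by locality, $\rho(y)\le a$. Thus $x$ lies in the $\Tc$--closure of $\{\rho\le a\}$, and $\rho(x)\le a$.
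\end{proof}

\section{The optimization problems}\label{s4}

As in \cite{Guo19}, the payoffs form a $\Te$--closed submodule $M$ of $\Lp$, the price $\pi:M\to L^0(\F)$ is $L^0(\F)$--linear and $\Te$--continuous, and $R_\pi=\{x\in M:\pi(x)=1\}$ is the set of returns. A point $x^*\in G$ \emph{minimizes} $\rho$ over $G$ if $\rho(x^*)\le\rho(x)$ for every $x\in G$.

\begin{assumption}\label{riskfree}
The module $M$ contains $L^0(\F)$, and $\pi(r^f)=1$ for some $r^f\in L^0_{++}(\F)$.
\end{assumption}

\begin{problem}\label{P1}
For $p=2$, minimize $V_\beta$ over $R_\pi$.
\end{problem}

The next theorem contains \cite[Theorem 4.6]{Guo19}.

\begin{theorem}\label{main}
A return $x^*\in R_\pi$ solves Problem \ref{P1} if and only if
\begin{equation}\label{foc}
-\frac1{r^f}\,V_\beta'(x^*)|_M=\pi .
\end{equation}
All solutions have the same $x^*\wedge k_{x^*}$ and the same $k_{x^*}$. If $|x|\in M$ for all $x\in M$, then $V'_\beta(x^*)\in M$, so the element of $M$ representing $V'_\beta(x^*)|_M$ is $V'_\beta(x^*)$ itself.
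\end{theorem}

\begin{proof}
With $q=\beta(k_{x^*}-x^*)^+$, condition \eqref{foc} says that $\EF[qy]=r^f\pi(y)$ for all $y\in M$.

If it holds, then $\EF[q(y-x^*)]=0$ for every $y\in R_\pi$, and the lower bound in \eqref{bounds} gives $V_\beta(y)\ge V_\beta(x^*)$.

Conversely, let $x^*$ be a solution, let $y\in M$, and put $h=y-\pi(y)r^f$. For real $t$ we have $x^*+th\in R_\pi$, so the upper bound in \eqref{bounds} gives $t\EF[qh]\le\frac{\beta t^2}2\DF[h]$. Taking $t=\pm1/n$ and letting $n\to\infty$, we obtain
\[
0=\EF[qh]=\EF[qy]-r^f\pi(y).
\]

Now let $y$ be a second solution and $z=y\wedge k_y$. Then
\[
U_\beta(z)=V_\beta(y)=V_\beta(x^*),\qquad \EF[qz]\le\EF[qy]=r^f=\EF[qx^*].
\]
Theorem \ref{squeeze}(2) gives $z=x^*\wedge k_{x^*}$, and \eqref{fixed} gives $k_y=k_{x^*}$.

In the lattice case, $q=\frac\beta2(k_{x^*}-x^*+|k_{x^*}-x^*|)\in M$.
\end{proof}

\begin{remark}
The proof uses neither the closedness of $M$ nor the continuity of $\pi$. In \cite{Guo19} the uniqueness assertion is proved only for lattices $M$. Its validity for all $M$ agrees with the uniqueness of the optimal density in unconditional models \cite{C19,HL26}.
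\end{remark}

We turn to a general risk measure. Fix $w\in L^0(\F)$ and $r\in L^0_{++}(\F)$ and suppose, as in \cite{Guo19}, that
\[
G=\{x\in R_\pi:\EF[x]=w,\ \nm{x}\le r\}
\]
is nonempty. This set is $L^0$--convex. It is $\Te$--closed because $M$ is closed and $\pi$, $\EF$ and $\nm{\cdot}$ are continuous.

\begin{problem}\label{P2}
Given a conditional convex risk measure $\rho$ on $\Lp$, minimize $\rho$ over $G$.
\end{problem}

The following results correspond to Theorems 4.11 and 4.12 of \cite{Guo19}.

\begin{theorem}\label{exist}
Problem \ref{P2} has a solution $x^*$.
\end{theorem}

\begin{theorem}\label{unique}
Let $\rho=\rho_\gamma$. Then the solutions are exactly those $x\in G$ that agree with $x^*$ on the event $\{\rho_\gamma(x^*)<+\infty\}$. In particular, the solution is unique whenever $\rho_\gamma$ is finite at some point of $G$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{exist}]
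For $y\in G$, let
\[
K_y=\{x/r:x\in G,\ \rho(x)\le\rho(y)\}.
\]
This is a nonempty convex subset of the unit ball of the ordinary space $L^p$, since $E[|x/r|^p]=E[\nm{x}^p/r^p]\le1$. It is also norm closed. Indeed, if $x_n/r\in K_y$ and $x_n/r\to g$ in $L^p$, then $\nm{x_n-rg}=r\,\nm{x_n/r-g}\to0$ in probability. Hence $rg\in G$, and $\rho(rg)\le\rho(y)$ by Lemma \ref{closed}. By Proposition \ref{weak}, $K_y$ is weakly compact.

Given $y,z\in G$, put $A=\{\rho(y)\le\rho(z)\}$ and $v=I_Ay+I_{A^c}z$. By $L^0$--convexity, $v\in G$ and $\rho(v)\le\rho(y)\wedge\rho(z)$, so $K_v\subset K_y\cap K_z$. The sets $K_y$ thus have the finite intersection property, and therefore a common point $x^*/r$. This means that $x^*\in G$ and $\rho(x^*)\le\rho(y)$ for all $y\in G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
Let $m=\rho_\gamma(x^*)$ and $A=\{m<+\infty\}$. If $x$ is a solution, then $(x+x^*)/2\in G$, so on $A$
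\[
\EF\big[(e^{-\gamma x/2}-e^{-\gamma x^*/2})^2\big]=2e^{\gamma m}-2e^{\gamma\rho_\gamma((x+x^*)/2)}\le0 .
\]
Hence $x=x^*$ on $A$. Conversely, if $x\in G$ equals $x^*$ on $A$, then $\rho_\gamma(x)\le m$ both on $A$ and on $A^c$.
\end{proof}

\begin{remark}
Both proofs apply to every nonempty, $\Te$--closed, $L^0$--convex subset of a random ball. Dividing by a random bound to enter a Banach space is a known device. It appears in \cite[proof of Theorem 3]{WZ19}, building on \cite{GZWW}, where weak compactness is deduced from $L^0$--convex compactness. Here the Banach space is just $L^p$, so weak compactness is available from the start.
\end{remark}

Theorem 4.12 of \cite{Guo19} states no finiteness condition, but its proof uses one when it places $e^{-\gamma x^*/2}$ in $\Lt$. Without such a condition uniqueness can fail.

\begin{example}
Let $\F$ be trivial, and let $X$ and $Y$ be the cubes of two independent standard normal variables. Put $M=\operatorname{span}\{1,X,Y\}$ and $\pi(a+bX+cY)=a+b$. Assumption \ref{riskfree} holds with $r^f=1$. The payoff $1-X$ has price $0$ and mean $1$, so the additional Assumption 4.8 of \cite{Guo19} holds too. Take $w=0$ and $r=2\|X\|_p$. Every element of $G$ has the form $X+cY$, and $G$ contains both $X$ and $X+Y$. Since $E[e^{-\gamma X}]=+\infty$, independence gives $\rho_\gamma=+\infty$ throughout $G$. Every point of $G$ is therefore a solution.
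\end{example}

\begin{thebibliography}{99}

\bibitem{B11} H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, New York, 2011.

\bibitem{C19} A.~\v{C}ern\'y, Semimartingale theory of monotone mean--variance portfolio allocation, arXiv:1903.06912.

\bibitem{CMMR12} A.~\v{C}ern\'y, F.~Maccheroni, M.~Marinacci, A.~Rustichini, On the computation of optimal monotone mean--variance portfolios via truncated quadratic utility, \emph{J. Math. Econom.} 48 (2012), 386--395.

\bibitem{FK07} D.~Filipovi\'c, M.~Kupper, Monotone and cash--invariant convex functions and hulls, \emph{Insurance Math. Econom.} 41 (2007), 1--16.

\bibitem{FKV09} D.~Filipovi\'c, M.~Kupper, N.~Vogelpoth, Separation and duality in locally $L^0$--convex modules, \emph{J. Funct. Anal.} 256 (2009), 3996--4029.

\bibitem{FKV12} D.~Filipovi\'c, M.~Kupper, N.~Vogelpoth, Approaches to conditional risk, \emph{SIAM J. Financial Math.} 3 (2012), 402--432.

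\bibitem{Guo10} T.~X.~Guo, Relations between some basic results derived from two kinds of topologies for a random locally convex module, \emph{J. Funct. Anal.} 258 (2010), 3024--3047.

\bibitem{Guo19} T.~X.~Guo, Optimization of conditional convex risk measures, arXiv:1910.06085.

\bibitem{GZWW} T.~X.~Guo, E.~X.~Zhang, Y.~C.~Wang, M.~Z.~Wu, $L^0$--convex compactness and its applications to random convex optimization and random variational inequalities, arXiv:1709.07137.

\bibitem{GZW17} T.~X.~Guo, E.~X.~Zhang, M.~Z.~Wu, B.~X.~Yang, G.~Yuan, X.~L.~Zeng, On random convex analysis, \emph{J. Nonlinear Convex Anal.} 18 (2017), 1967--1996.

\bibitem{HL26} X.~Han, J.~Li, Optimal insurance with background risk under monotone mean--variance preferences, arXiv:2612.21517.

\bibitem{HR87} L.~P.~Hansen, S.~F.~Richard, The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models, \emph{Econometrica} 55 (1987), 587--613.

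\bibitem{MMRT09} F.~Maccheroni, M.~Marinacci, A.~Rustichini, M.~Taboga, Portfolio selection with monotone mean--variance preferences, \emph{Math. Finance} 19 (2009), 487--521.

\bibitem{WZ19} M.~Z.~Wu, S.~E.~Zhao, A note on $L^0$--convexly compact sets in random locally convex modules, arXiv:1901.01537 (revised, with X.~L.~Zeng, as: On $L^0$--convex compactness in random locally convex modules).

\end{thebibliography}

\end{document}
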